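# Continuity of the Boundedly Rational User Equilibrium: A Short Proof for Convex, Strictly Increasing Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

This study concerns the static traffic assignment with an additive indifference band and separable, continuous, convex, strictly increasing latencies. Eikenbroek (2016) proved that the feasible set and the optimal value of the bilevel best-case problem are continuous in the band if the lower-level response is unique. He also proved Lipschitz continuity if the latencies are in addition affine. We derive both statements from a single inequality, without multipliers, active sets or stability theorems. A separate short argument shows that both conclusions hold without the uniqueness assumption.

# Chapter 1. Introduction

An authority that evaluates a traffic measure relies on a model of route choice. The parameters of that model are only estimated, so the predicted performance should not jump when they change slightly.

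### Bounded Rationality

In the model of Mahmassani and Chang (1987), travelers accept any route whose travel time exceeds the minimum by at most an *indifference band* $\epsilon$. The resulting *boundedly rational user equilibrium* (BRUE) is not unique, and one therefore studies the best and worst-performing flows (Lou et al., 2010). Eikenbroek (2016) wrote the best case as a bilevel problem and gave a sufficient condition for its continuity in $\epsilon$. We take that result, his Theorems 8.3.2 and 8.3.3, as the main theorem of the thesis.

### Research Objective

> *A short, self-contained proof that, for separable, continuous, convex, strictly increasing latencies and a unique lower-level response, the feasible set and optimal value are continuous in $\epsilon$, and Lipschitz continuous if the latencies are affine.*

### Approach

We apply the uniqueness assumption at one parameter value, chosen so that travelers are indifferent among all routes. This shows that route flows are a linear function of link flows. Adding two optimality conditions then gives an explicit modulus of continuity, which is linear for affine latencies.

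### Outline

Chapter 2 fixes the notation. Chapter 3 contains the complete proof of the main theorem. Chapter 4 removes the uniqueness assumption, and Chapter 5 concludes.

# Chapter 2. Formal Problem Description

## 2.1 Notation & Traffic Assignment Formulation

A network has finite sets of links $E$, commodities $\mathcal K$ and paths $\mathcal P$. Commodity $k$ has demand $d_k>0$ and a nonempty path set $\mathcal P_k$. Let $\Gamma$ be the link-path incidence matrix and $\Lambda$ the commodity-path incidence matrix. The *flows* form the polytope
$$\mathcal F_0=\{(f,x)\mid x=\Gamma f,\ \Lambda f=d,\ f\ge 0\}.$$
Link $e$ has latency $l_e(x_e)$. The path costs are $c(x)=\Gamma^Tl(x)$, and the total travel time is $s(x)=\sum_e x_el_e(x_e)$.

**Assumption 1.** *Each $l_e:\mathbb R_+\to\mathbb R_+$ is continuous, convex and strictly increasing.*

**Assumption 2 (Affine linear latencies).** *Each latency has the form $l_e(x_e)=a_ex_e+b_e$ with $a_e>0$.*

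Assumption 1 holds throughout. Assumption 2 is used only where stated.

## 2.2 The Bilevel Problem

For $\rho\in\mathbb R_+^{|\mathcal P|}$, the *lower-level response* $\psi(\rho)$ is the set of minimizers over $\mathcal F_0$ of
$$z(f,x,\rho)=\sum_{e\in E}\int_0^{x_e}l_e(\tau)\,d\tau-\rho^Tf .$$
The function $f\mapsto z(f,\Gamma f,\rho)$ is convex with gradient $c(x)-\rho$. Hence a flow $(f,x)$ lies in $\psi(\rho)$ if and only if
$$(c(x)-\rho)^T(f'-f)\ge 0\qquad\text{for all }(f',x')\in\mathcal F_0. \tag{2.2.1}$$

For $\epsilon\in\mathbb R_+^{|\mathcal K|}$, the feasible set and optimal value of the bilevel problem are
$$\tilde{\mathcal F}(\epsilon)=\{(\rho,f,x)\mid 0\le\rho\le\Lambda^T\epsilon,\ (f,x)\in\psi(\rho)\},\qquad v(\epsilon)=\min_{(\rho,f,x)\in\tilde{\mathcal F}(\epsilon)}s(x).$$
The sets $\psi(\rho)$ and $\tilde{\mathcal F}(\epsilon)$ are nonempty. They are compact, because they are bounded and (2.2.1) is a closed condition.

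**Remark 2.2.1.** The projection of $\tilde{\mathcal F}(\epsilon)$ onto $(f,x)$ is the set of BRUE flows (Di et al., 2013). Indeed, (2.2.1) says that each used path $p\in\mathcal P_k$ minimizes $c_p-\rho_p$ over $\mathcal P_k$, which implies $c_p\le\min_{q\in\mathcal P_k}c_q+\epsilon_k$. Conversely, a BRUE flow satisfies (2.2.1) with $\rho_p=\min\{c_p-\min_{q\in\mathcal P_k}c_q,\ \epsilon_k\}$.

## 2.3 Topology

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the sum norm, and $D$ for the Hausdorff distance induced by $\|\cdot\|$. A multifunction is *(Lipschitz) continuous* if it is so with respect to $D$. These are the notions used by Eikenbroek (2016), up to the choice of norm.

Our modulus of continuity is
$$\omega=m^{-1},\qquad\text{where}\quad m(t)=\min_{e\in E}\big(l_e(t)-l_e(0)\big).$$
The function $m$ is continuous and strictly increasing with $m(0)=0$, and it is unbounded by convexity. So $\omega$ is a continuous increasing function on $\mathbb R_+$ with $\omega(0)=0$. Under Assumption 2, $\omega(t)=t/\min_e a_e$.

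# Chapter 3. Unique Lower-Level Response

## 3.1 Related Work

Eikenbroek (2016) treats the two halves of the theorem separately. Continuity comes from a chain of closedness and semicontinuity lemmas (his Sections 8.2 and 8.3). For Lipschitz continuity, he splits the KKT system by active sets, solves each piece with a pseudoinverse, and joins the pieces along a segment (his Lemma 6.5.1 and Theorems 6.5.2 and 9.1.2). He also uses a bound of Mangasarian and Shiau (1987). One can instead cite the maximum theorem (Berge, 1963) and the theory of polyhedral multifunctions (Robinson, 1981), but this moves the same work into the citations.

Di et al. (2016) proved upper semicontinuity of the BRUE set for affine latencies. The journal version of the thesis (Eikenbroek et al., 2018) proves continuity of the best and worst-case values through the bilevel model. Eikenbroek et al. (2022) study the sensitivity of the lower-level link flow when route flows are not unique. We cite these two articles from memory and have not compared their proofs with ours. Massicot and Langbort (2024) and, for multiplicative bands, Cheng and Jiang (2026) bound the change in travel time relative to $\epsilon=0$.

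Adding two variational inequalities, as we do in Lemma 3.2.2, is classical (see Dafermos and Nagurney, 1984). It does not suffice by itself, because the latencies control link flows whereas $\rho$ acts on route flows. Lemma 3.2.1 closes this gap. It is the converse of the observation that full column rank of $\left[\begin{smallmatrix}\Lambda\\ \Gamma\end{smallmatrix}\right]$ implies a unique response (Eikenbroek, 2016, Remark 8.3.1).

## 3.2 Behavior of the Lower-Level Problem

**Lemma 3.2.1 ($x$ controls $f$).** *If $\psi(\rho)$ is a singleton for every $\rho\ge0$, then there is a $\kappa>0$ such that any two flows satisfy*
$$\|f-f'\|_1\le\kappa\|x-x'\|. \tag{3.2.1}$$

*Proof.* Take a flow $(\bar f,\bar x)$ that is positive on every path, and put $\rho=c(\bar x)\ge0$. Every flow with link flow $\bar x$ satisfies (2.2.1), since $c(\bar x)-\rho=0$. If $\Lambda h=0$ and $\Gamma h=0$, then $(\bar f+th,\bar x)$ is such a flow for small $t>0$, so uniqueness gives $h=0$. Thus $h\mapsto\|\Gamma h\|$ is a norm on $\ker\Lambda$, and it is equivalent to $\|\cdot\|_1$ there. Apply this to $h=f-f'$. $\square$

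**Lemma 3.2.2 ($\rho$ controls $x$).** *If $(f,x)\in\psi(\rho)$ and $(f',x')\in\psi(\rho')$ satisfy (3.2.1), then*
$$\|x-x'\|\le\omega\big(\kappa\|\rho-\rho'\|\big).$$

*Proof.* Let $t=\|x-x'\|$, and assume $t>0$. We claim that
$$t\,m(t)\ \le\ \big(l(x)-l(x')\big)^T(x-x')\ \le\ (\rho-\rho')^T(f-f')\ \le\ \kappa\,t\,\|\rho-\rho'\|. \tag{3.2.2}$$
For the first inequality, every link contributes a nonnegative term. A link with $|x_e-x_e'|=t$ contributes at least $t\,m(t)$, because $l_e(u+t)-l_e(u)\ge l_e(t)-l_e(0)$ for $u\ge 0$ by convexity. The second inequality is the sum of (2.2.1) for the two flows, each tested against the other. The third follows from (3.2.1). Now divide by $t$ and apply $\omega$. $\square$

## 3.3 Behavior of the Bilevel Problem

Part (i) of the next theorem contains Theorem 8.3.3 of Eikenbroek (2016), and part (ii) contains his Theorem 8.3.2.

**Theorem 3.3.1 ($\tilde{\mathcal F}(\epsilon)$, $v(\epsilon)$ continuous).** *Let Assumption 1 hold.*

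*(i) If $\psi$ is continuous on $\{\rho\ge0\}$, then $\tilde{\mathcal F}$ and $v$ are continuous on $\{\epsilon\ge0\}$. If $\psi$ is Lipschitz continuous, then so are $\tilde{\mathcal F}$ and $v$.*

*(ii) If $\psi(\rho)$ is a singleton for every $\rho\ge0$, then $\tilde{\mathcal F}$ and $v$ are continuous on $\{\epsilon\ge0\}$. Under Assumption 2 they are Lipschitz continuous.*

*Proof.* (i) Let $\delta=\|\epsilon-\epsilon'\|$. If $0\le\rho\le\Lambda^T\epsilon$, the componentwise minimum $\rho'=\min\{\rho,\Lambda^T\epsilon'\}$ is admissible for $\epsilon'$ and lies within $\delta$ of $\rho$. The same holds with $\epsilon$ and $\epsilon'$ interchanged. Hence
$$D\big(\tilde{\mathcal F}(\epsilon),\tilde{\mathcal F}(\epsilon')\big)\le\max\Big\{\delta,\ \sup D\big(\psi(\rho),\psi(\rho')\big)\Big\},$$
where the supremum is over $0\le\rho,\rho'\le\Lambda^T\max\{\epsilon,\epsilon'\}$ with $\|\rho-\rho'\|\le\delta$. This proves both claims for $\tilde{\mathcal F}$, since a continuous $\psi$ is uniformly continuous on compact boxes.

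A convex increasing function on $\mathbb R_+$ is Lipschitz on bounded intervals, so $s$ has a Lipschitz constant $L$ on $\mathcal F_0$. Comparing a minimizer in either feasible set with a nearest point of the other gives
$$|v(\epsilon)-v(\epsilon')|\le L\,D\big(\tilde{\mathcal F}(\epsilon),\tilde{\mathcal F}(\epsilon')\big), \tag{3.3.1}$$
which proves the claims for $v$.

(ii) By Lemmas 3.2.1 and 3.2.2,
$$D\big(\psi(\rho),\psi(\rho')\big)\le\max\{1,\kappa\}\,\omega\big(\kappa\|\rho-\rho'\|\big).$$
So $\psi$ is continuous. Under Assumption 2, $\omega$ is linear and $\psi$ is Lipschitz continuous. Apply (i). $\square$

**Remark 3.3.1.** The thesis phrases its hypothesis as uniqueness for each $0\le\rho\le\epsilon$. It lets $\epsilon$ range over all nonnegative vectors, and the text before its Theorem 8.3.3 specifies every $\rho\ge0$. This is the hypothesis of (ii). If one instead assumes uniqueness on a single bounded box only, the conclusion follows from Theorem 4.3.1, which assumes no uniqueness at all.

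## 3.4 Synthesis

The proof of the main theorem is now complete. Uniqueness entered only through (3.2.1), and Lemma 3.2.2 needs that inequality only for the two responses being compared. The next chapter constructs such a pair in every network.

# Chapter 4. Non-Unique Lower-Level Response

## 4.1 Example

Without uniqueness, $\psi$ may be discontinuous, and truncating $\rho$ no longer works.

**Example 4.1.1.** Place two parallel links $1,2$ in series with two parallel links $3,4$. Let $l_e(x_e)=x_e$, let the demand be $2$, and order the paths as $13,14,23,24$. For $\epsilon=2$ and $\rho=(2,1,1,0)$, the route flow $f=(\tfrac32,0,0,\tfrac12)$ is a response, because $c(x)-\rho=(1,1,1,1)$.

Lower the band to $2-\delta$, where $0<\delta\le1$. Truncation gives $\rho'=(2-\delta,1,1,0)$. The direction $h=(-1,1,1,-1)$ preserves link flows and has $\rho'^Th=\delta>0$. Every response to $\rho'$ therefore has $f'_{13}=0$ or $f'_{24}=0$, and so $\|f-f'\|\ge\frac12$.

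We must thus reduce $\rho$ without making such a direction profitable.

## 4.2 Behavior of the Lower-Level Problem

Call $h\ne0$ a *swap* if $\Lambda h=0$ and $\Gamma h=0$. For each sign pattern in $\{-,0,+\}^{|\mathcal P|}$ that occurs among swaps, fix one swap with that pattern. Let $H$ be the resulting finite, possibly empty, set. We say that

- $h$ *conforms to* $g$ if $h_pg_p>0$ whenever $h_p\neq0$;
- $\rho'$ *respects* $\rho$ if $\rho'^Th\le0$ for every $h\in H$ with $\rho^Th\le0$.

Exchanging a conforming vector between two optimal solutions is a standard device in proximity theorems (Granot and Veinott, 1985; Cook et al., 1986; Granot and Skorin-Kapov, 1990). We use it in the next lemma.

**Lemma 4.2.1 ($x$ controls $f$ for a nearest response).** *There is a $\kappa\ge1$, depending only on $\Gamma$ and $\Lambda$, with the following property. If $\rho,\rho'\ge 0$, $\rho'$ respects $\rho$ and $(f,x)\in\psi(\rho)$, then some $(f',x')\in\psi(\rho')$ satisfies (3.2.1).*

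*Proof.* Choose $(f',x')\in\psi(\rho')$ to minimize $\|f'-f\|_1$, and put $g=f'-f$.

Suppose that $h\in H$ conforms to $g$. For small $t>0$, each coordinate of $f+th$ and of $f'-th$ lies between the corresponding coordinates of $f$ and $f'$. So $(f+th,x)$ and $(f'-th,x')$ are flows. Optimality of $(f,x)$ gives $\rho^Th\le0$, and hence $\rho'^Th\le0$. Then
$$z(f'-th,x',\rho')=z(f',x',\rho')+t\rho'^Th\le z(f',x',\rho').$$
Thus $(f'-th,x')$ is a response to $\rho'$ that is strictly nearer to $f$, a contradiction.

By the choice of $H$, it follows that no swap conforms to $g$. Consider the closed cone
$$C=\{h\in\ker\Lambda\mid h\text{ conforms to }g\},$$
which contains $g$. Since $\Gamma h\neq0$ for all nonzero $h\in C$, compactness of the unit sphere gives a $\kappa_C$ with $\|h\|_1\le\kappa_C\|\Gamma h\|$ on $C$. The cone depends only on the sign pattern of $g$, so one constant $\kappa\ge1$ serves all such cones that contain no swap. Taking $h=g$ gives (3.2.1). $\square$

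The second lemma is a special case of the error bound of Hoffman (1952). We prove it directly from Minkowski's theorem: *a cone defined by finitely many homogeneous linear inequalities is the set of nonnegative combinations of finitely many vectors* (Schrijver, 1986, Corollary 7.1a).

**Lemma 4.2.2 (Reducing $\rho$).** *There is an $N\ge1$, depending only on $\Gamma$ and $\Lambda$, with the following property. For all $\rho\ge0$ and $\delta\ge0$, some $\rho'$ respects $\rho$ and satisfies*
$$\|\rho-\rho'\|\le N\delta,\qquad 0\le\rho'_p\le\max\{\rho_p-\delta,0\}\quad\text{for all }p\in\mathcal P.$$

*Proof.* The cone $R=\{r\ge0\mid r\text{ respects }\rho\}$ is polyhedral and contains $\rho$. It is determined by a subset of $H$, so only finitely many such cones occur. For each of them, fix generators $r^1,\dots,r^n\ge0$, scaled so that all nonzero entries are at least $1$. Choose $N\ge1$ at least as large as each of the finitely many sums $\sum_i\|r^i\|$.

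Write $\rho=\sum_it_ir^i$ with $t_i\ge0$, and put
$$\rho'=\sum_i\max\{t_i-\delta,0\}\,r^i\in R.$$
Then $\rho-\rho'=\sum_i\min\{t_i,\delta\}\,r^i$ has norm at most $N\delta$. If $\rho'_p>0$, then some $i$ has $t_i>\delta$ and $r^i_p\ge1$, so $\rho_p-\rho'_p\ge\delta$. $\square$

## 4.3 Behavior of the Bilevel Problem

**Theorem 4.3.1 ($\tilde{\mathcal F}(\epsilon)$, $v(\epsilon)$ continuous without uniqueness).** *Let Assumption 1 hold, and let $\kappa$ and $N$ be as in Lemmas 4.2.1 and 4.2.2. For all $\epsilon,\epsilon'\ge0$ and $\delta=\|\epsilon-\epsilon'\|$,*
$$D\big(\tilde{\mathcal F}(\epsilon),\tilde{\mathcal F}(\epsilon')\big)\le\max\{N\delta,\ \kappa\,\omega(\kappa N\delta)\}.$$
*Hence $\tilde{\mathcal F}$ and $v$ are uniformly continuous on $\{\epsilon\ge0\}$. Under Assumption 2 they are Lipschitz continuous.*

*Proof.* Let $(\rho,f,x)\in\tilde{\mathcal F}(\epsilon)$, and take $\rho'$ from Lemma 4.2.2. Then $\|\rho-\rho'\|\le N\delta$, and for $p\in\mathcal P_k$,
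$$0\le\rho'_p\le\max\{\epsilon_k-\delta,0\}\le\epsilon'_k.$$
Take $(f',x')\in\psi(\rho')$ from Lemma 4.2.1, so that $(\rho',f',x')\in\tilde{\mathcal F}(\epsilon')$. Lemma 3.2.2 and (3.2.1) give
$$\|x-x'\|\le\omega(\kappa N\delta),\qquad\|f-f'\|\le\kappa\,\omega(\kappa N\delta).$$
Interchanging $\epsilon$ and $\epsilon'$ proves the bound on $D$. The claims for $v$ follow from (3.3.1), whose proof used no hypothesis on $\psi$. $\square$

**Remark 4.3.1.** By Remark 2.2.1, the same bound holds for the set of BRUE flows. The conclusions for $v$ also hold for the worst-case value, since (3.3.1) remains valid for maxima.

## 4.4 Synthesis

The response $\psi$ can jump, but the feasible set $\tilde{\mathcal F}$ cannot. The upper level can always reduce $\rho$ in a way that keeps some response nearby.

# Chapter 5. Conclusions

Under Assumption 1, we draw two conclusions.

- *(A shorter proof).* The continuity theorem of Eikenbroek (2016), including its Lipschitz part for affine latencies, follows from one use of uniqueness, inequality (3.2.2) and a truncation.
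- *(A stronger statement).* Uniqueness is unnecessary. The feasible set and optimal value are continuous in the indifference band in every network, and Lipschitz continuous for affine latencies.

## 5.1 Discussion

Chapter 7 of the thesis suggests, through schematic figures, that the feasible set and optimal value may jump for strictly increasing affine latencies. Theorem 4.3.1 rules this out. There is no conflict with Example 7.1.1 of the thesis, which relaxes Assumption 1.

We make no continuity claim for the set of *optimal* flows; Example 7.3.1 of the thesis reports a jump in that set. The constants $\kappa$ and $N$ are independent of demands and latencies, but we do not estimate their size.
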